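# EXACT WORST-CASE RATES OF A CONTINUOUS KIEFER-WOLFOWITZ PROCEDURE FOR PROCESSES OF FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $Y_t(x)$ be a random process depending on a vector $x$ of $k$ real parameters, and suppose that we wish to find the point $\theta$ at which $M(x)=EY_t(x)$ is least. Sakrison [17] adapted the method of Kiefer and Wolfowitz [9] to this problem. His procedure moves $x$ continuously against simultaneous differences of $Y_t$ and confines it to a box. For the gain $a/t$, and a smooth problem with a strongly attracting minimum inside the box, he proved that the mean square error is $O(1/t)$. He required the noise to be ergodic, bounded, and nearly unpredictable from its remote past.

We keep this analytic setting and drop those three requirements. We assume that the integral of the noise over an interval of length $L$ has variance $O(L^{2H})$, where $0<H<1$, and that the squared noise obeys a convex moment bound. When $a$ is large enough and the differences shrink fast enough, we find the exact order of the worst mean square error for every $H$ and every such moment bound. Three instances follow.

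| Noise | $H<\frac12$ | $H=\frac12$ | $H>\frac12$ |
|---|---|---|---|
| bounded | $t^{2H-2}$ | $t^{-1}$ | $t^{2H-2}$ |
| sub-Gaussian tails | $t^{2H-2}(\log t)^{1-2H}$ | $t^{-1}(\log\log t)^2$ | $t^{2H-2}$ |
| $p$th moment, $2\le p<\infty$ | $t^{-(2-2H)p/(p+2-4H)}$ | $t^{-1}(\log t)^2$ | $t^{2H-2}$ |

Sakrison's processes belong to the middle entry of the first row. The upper bounds need no stationarity, and the lower bounds are attained by stationary ergodic processes with $k=1$. Thus for $H\le\frac12$ only the bounded classes guarantee the rate $t^{2H-2}$ of a plain time average.

We also give two ways to remove the loss in the same setting. For $H=\frac12$, an $L^2\log^2L$ bound on the normalized integrals of the noise restores the rate $1/t$, and no smaller power of the logarithm does. For every $H$, adding a low-pass filter and a limiter to the procedure gives the minimax rate $t^{2H-2}$ with no moment beyond the second.

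Most moment bounds for dependent noise use mixing or conditions on conditional expectations [3], [4], [5]. Ruppert [15] and, for linear recursions, Kouritzin and Sadeghi [10] obtain almost sure results. Lu, Guo and De Sa [13] use pathwise bounds on noise averages together with uniformly Lipschitz gradients. The closest mean square result we know is that of Chandak, Yadav, Özgür and Bambos [1]. They obtain the rate $n^{2H-2}$, $H>\frac12$, for an unconstrained discrete recursion with additive stationary noise whose covariance is $O(n^{2H-2})$. Here the noise may depend on the parameter, with an unbounded random Lipschitz constant, and all $H$ are treated. We know of no earlier determination of the rates for unbounded noise with $H\le\frac12$.

Several of our tools are borrowed. Subtracting the accumulated noise from the iterate is classical [12] and is used in [1]. Inequality (11) is an endpoint form of Young's integration inequality, proved by Schauder expansion in the manner of [2]; compare the duality in [6], and see [14] for Young integrals in the study of gradient methods. The squared logarithm and the Hilbert kernel that produces it come from the Rademacher-Menshov theory [8]. The drift caused by rapid oscillation is the effect studied in [11]. Our random pulse trains elaborate an example in [17]. Smoothing the gradient is an old device [16], and growing batches serve a similar purpose in [5].

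## 2. Notation and description of the approximation procedures

We write $|\cdot|$ for Euclidean, Hilbert and operator norms, $(\cdot,\cdot)$ for inner products, and $e_i$ for the coordinate vectors. Time starts at $t=1$. Let $A=\prod_{i=1}^k[a_i,b_i]$, let $c(t)=ct^{-\gamma}$ with $c,\gamma>0$, and let $U_t(x)$ have components

$$U_{i,t}(x)=\frac{Y_t(x+c(t)e_i)-Y_t(x-c(t)e_i)}{c(t)}.$$

Fix $a>0$, $\delta>0$ and $\epsilon\ge0$. By *the procedure* we mean any measurable process $X_t$ with locally absolutely continuous paths in $A$ such that, for almost every $t$,

$$\dot X_t=-\frac at\,[U_t(X_t)-\kappa_t],\tag{1}$$

where the confining term $\kappa_t$ satisfies

$$\kappa_{i,t}\le\epsilon\ \text{ if }X_{i,t}\ge b_i-\delta,\qquad \kappa_{i,t}\ge-\epsilon\ \text{ if }X_{i,t}\le a_i+\delta,\qquad \kappa_{i,t}=0\ \text{ otherwise}.\tag{2}$$

Sakrison's procedure, with time shifted by one, is the case

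$$\kappa_i=G_i^+(X_i)\,(U_i-U_i^2/\epsilon_y)+G_i^-(X_i)\,(U_i+U_i^2/\epsilon_y).$$

Here $0\le G_i^\pm\le1$, and $G_i^+$ and $G_i^-$ vanish outside the upper and lower layers of width $\delta$, respectively. Hence (2) holds with $\epsilon=\epsilon_y/4$. The *hard stop*, which halts a coordinate when it would leave $[a_i,b_i]$, satisfies (2) with $\epsilon=0$.

The *smoothed procedure* is

$$\frac{d}{dt}\bar U_t=\frac\beta t\,[U_t(X_t)-\bar U_t],\quad \bar U_1=0,\qquad \dot X_t=-\frac at\,[\operatorname{sat}\bar U_t-\kappa_t].\tag{3}$$

In (3), $\kappa_t$ is the hard stop, and sat clips each coordinate to $[-S_0,S_0]$ for a fixed $S_0\ge2\max_A|\nabla M|$.

A *tail function* is a left-continuous $\Phi:[0,\infty)\to[0,\infty]$ such that $\Phi(0)=0$, $\Phi(1)=1$, and $z\mapsto\Phi(\sqrt z)$ is convex. In particular $\Phi(R)/R^2$ is nondecreasing. For $H\le\frac12$ put

$$R_t=\max\{R\ge1:\ R^{2-4H}\Phi(R)\le t^{2-2H}\},$$

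so that $1\le R_t\le\sqrt t$. Define

$$r(t)=\begin{cases}t^{2H-2}R_t^{\,2-4H},&H<\frac12,\\ t^{-1}(1+\log R_t)^2,&H=\frac12,\\ t^{2H-2},&H>\frac12.\end{cases}\tag{4}$$

The rows of the table correspond to $\Phi=\infty$ on $(1,\infty)$, to $\Phi(R)=(e^{R^2}-1)/(e-1)$, and to $\Phi(R)=R^p$.

## 3. Convergence theorems

Our assumptions are as follows.

**(i)** $Y_t(x)=M(x)+(g(x),V_t)$, where $V_t$ is a measurable process of mean zero in a separable Hilbert space. The functions $M$ and $g$ have Lipschitz first derivatives on $A'=\prod[a_i-c,b_i+c]$.

**(ii)** The derivatives $\partial^3M/\partial x_i^3$ are bounded on $A'$, we have $a_i+2\delta\le\theta_i\le b_i-2\delta$, and for some $K_0>0$,
$$(\nabla M(x),x-\theta)\ge K_0|x-\theta|^2,\qquad x\in A.$$

**(iii)** For some $H\in(0,1)$ and all $s\ge1$, $L>0$,
$$E\Big|\int_s^{s+L}V_u\,du\Big|^2\le L^{2H}.$$

**(iv)** $E\Phi(|V_t|)\le1$ for all $t$, where $\Phi$ is a tail function.

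**(v)** $\gamma\ge(1-H)/2$ and $\mu:=a(2K_0-\epsilon/\delta)>1-H$.

**THEOREM 1.** *Under (i)–(v), for every initial point in $A$, the procedure satisfies*
$$E|X_t-\theta|^2\le C\,r(t),\qquad t\ge1.$$
*The constant does not depend on $\Phi$, on $V$, or on the choice of $\kappa$ in (2).*

For the converse we use the problem

$$k=1,\quad A=[-3,3],\quad\delta=1,\quad X_1=0,\qquad Y_t(x)=\tfrac12x^2+xV_{1,t}+\tfrac12x^2V_{2,t}.\tag{5}$$

It satisfies (i) and (ii) with $\theta=0$ and $K_0=1$.

**THEOREM 2.** *Given $a>0$, $\epsilon\ge0$ and $H\in(0,1)$, there is $c_0>0$ with the following property. For every tail function, all times $t_j\ge2$, and all probabilities $\pi_j$ with sum one, there is a strictly stationary ergodic $V$ satisfying (iii) and (iv) such that every procedure (1)–(2) for problem (5) has*
$$EX_{t_j}^2\ge c_0\,\pi_j\,r(t_j)\qquad\text{for all }j.$$

**THEOREM 3.** *Put $\Psi_\nu(z)=z\log^\nu(e+z)$. If (i)–(v) hold with $H=\frac12$, and*
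$$\sup_{s\ge1,\ L\ge1}E\,\Psi_2\Big(L^{-1}\Big|\int_s^{s+L}V_u\,du\Big|^2\Big)<\infty,\tag{6}$$
*then the procedure satisfies $E|X_t-\theta|^2\le C/t$. The assertion is false if $\Psi_2$ is replaced by $\Psi_\nu$ with $0\le\nu<2$.*

**THEOREM 4.** *Assume (i)–(v) with $\epsilon=0$ and $\Phi(R)=R^2$. For every sufficiently large $\beta$, the smoothed procedure satisfies*
$$E|X_t-\theta|^2\le C\,t^{2H-2},\qquad t\ge1.$$
*No estimator based on $(Y_u)_{1\le u\le t}$ has an error of smaller order uniformly over problems satisfying (i)–(iv), even if $|V_t|\le1$.*

Some comments precede the proofs. The unit constants in (iii) and (iv) are only a normalization, since a factor can be moved from $V$ to $g$. Condition (iv) implies $E|V_t|^2\le1$. A stationary process with bounded spectral density satisfies (iii) with $H=\frac12$ after this normalization, however predictable it may be.

Sakrison's conditions make $V$ bounded and its covariances integrable. His choices $a>4/K_0$ and $\gamma\ge\frac14$ satisfy (v) when $\epsilon_y\le4\delta K_0$, which takes the place of his smallness requirement on $\epsilon_y$. Theorem 1 then gives his rate.

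Taking $\pi_1=1$ in Theorem 2 shows that $r(t)$ is the exact worst-case order at each time. Nor does a better order hold process by process. Given a positive function $\varepsilon(t)\to0$, take $\pi_j=2^{-j}$ and $t_j\to\infty$ with $\varepsilon(t_j)\le4^{-j}$. The resulting single ergodic process has an error that is not $O(\varepsilon(t)r(t))$. Consequently, for $H\le\frac12$, conditions (i)–(v) imply the rate $t^{2H-2}$ for (1) if and only if $\Phi$ takes the value $\infty$, that is, if and only if (iv) forces the noise to be bounded.

**Proof of Theorem 1.** Constants $C$ may change from line to line, but depend only on $A,M,g$ and the fixed numerical parameters. By (i),

$$U_t(x)=h(c(t),x)+f(c(t),x)V_t,$$

where

$$h_i(c,x)=\int_{-1}^1\partial_iM(x+vce_i)\,dv,\qquad (f(c,x)V)_i=\int_{-1}^1(\partial_ig(x+vce_i),V)\,dv.$$

The operator $f$ is bounded and jointly Lipschitz in its two arguments. By (ii) and Taylor's formula,

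$$\nabla M(\theta)=0,\qquad |h(c(t),x)-2\nabla M(x)|\le Cc(t)^2.\tag{7}$$

We compare the errors at times $T$ and $2T$, where $T\ge1$. For $0\le s\le1$ put

$$x(s)=X_{T(1+s)}-\theta,\qquad Z(s)=\frac1T\int_T^{T(1+s)}V_u\,du.$$

Condition (iii) becomes

$$E|Z(s')-Z(s)|^2\le T^{2H-2}|s'-s|^{2H}.\tag{8}$$

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $Z(I)$ for the increment of $Z$ over an interval $I$. With $I$ running through the dyadic intervals of length $2^{-n}$, set

$$z_n=\Big(\sum_I|Z(I)|^2\Big)^{1/2},\qquad B_m=\sum_{n=0}^mz_n,\qquad B=B_\infty,\qquad W=\|\dot Z\|.$$

The Schwarz inequality gives $z_n\le2^{-n/2}W$. Hence

$$B\le B_m+3\cdot2^{-m/2}W.\tag{9}$$

Let $Z^m$ be the piecewise linear interpolant of $Z$ at the multiples of $2^{-m}$, and let $Z^\infty=Z$. From (8),

$$(Ez_n^2)^{1/2}\le T^{H-1}2^{n(1/2-H)},\qquad (E\|Z-Z^m\|^2)^{1/2}\le2\,T^{H-1}2^{-mH}.\tag{10}$$

*Step 1. An integration inequality.* For a path $w$ on $[0,1]$ let

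$$[w]=\sup\Big(\sum_j|w(s_j)-w(s_{j-1})|^2\Big)^{1/2},$$

the supremum being over partitions. This seminorm is at most the total variation, and it is lower semicontinuous under pointwise convergence. We claim that for every continuous operator-valued $\phi$,

$$\Big[\int_0^{\cdot}\phi\,dZ^m\Big]\le2B_m\,(\sup|\phi|+[\phi]),\qquad 0\le m\le\infty.\tag{11}$$

The integral against $Z^0$ has total variation at most $z_0\sup|\phi|$. For $n\ge1$ put $\Delta_n=Z^n-Z^{n-1}$. On a dyadic interval $I$ of length $2^{1-n}$, with halves $I'$ and $I''$, this is a tent that vanishes at the endpoints and has peak $p_I=\frac12(Z(I')-Z(I''))$. Thus $\sum_I|p_I|^2\le z_n^2/2$.

On each such $I$, let $\bar\phi$ equal the value of $\phi$ at the left endpoint. Then

$$\int_0^s\phi\,d\Delta_n=\int_0^s(\phi-\bar\phi)\,d\Delta_n+\bar\phi(s)\Delta_n(s).$$

The first term has total variation at most $\sum_I2|p_I|\sup_I|\phi-\bar\phi|\le\sqrt2\,z_n[\phi]$. The second is a sum of tents with disjoint supports, at most two of which contribute to any increment. Its squared seminorm is therefore at most

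$$2\sum_I(2|p_I|\sup|\phi|)^2\le4z_n^2\sup|\phi|^2.$$

Summing over $n$ proves (11) for finite $m$. The case $m=\infty$ follows because $\dot Z^m\to\dot Z$ in $L^2[0,1]$. The same expansion gives $\sup|Z-Z^m|\le B$.

*Step 2. The confining term.* Split each coordinate of $\kappa$ into its outward part $\kappa_i'$ and its inward part $\kappa_i''$. In the upper layer these are $\max(\kappa_i,0)$ and $\min(\kappa_i,0)$, and in the lower layer the roles are reversed. Since $|x_i|\ge\delta$ in either layer, $|\kappa'|\le(\epsilon/\delta)|x|$. Equation (1) becomes $\dot x=d+\dot J+\dot N$, where

$$d=\frac{a(\kappa'-h)}{1+s},\qquad \dot J=\frac{a\kappa''}{1+s},\qquad N(s)=\int_0^s\phi\,dZ,\qquad \phi=-\frac{af}{1+s}.$$

Here $h$ and $f$ are evaluated along the path. Thus $\phi(s)$ is a bounded Lipschitz function of $(s,x(s))$, uniformly in $T$. By (ii) and (7),

$$|d|\le C(|x|+c(T)^2),\qquad (d,x)\le-\frac{\mu}{1+s}|x|^2+Cc(T)^2|x|.\tag{12}$$

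Put $y=x-N$. Then

$$(d,y)\le-\frac\mu{1+s}|y|^2+C(|N|+c(T)^2)\,|y|.$$

When $|y|\ge|N|$, this follows from (12) on writing $(d,y)=(d,x)-(d,N)$. When $|y|<|N|$, it follows from the first inequality in (12) alone.

Suppose that $|N|\le\delta/2$ on $[0,\tau]$. Wherever $\dot J_i\ne0$ in this interval, $|y_i|\ge\delta/2$, and $y_i$ and $\dot J_i$ have opposite signs. Hence $(\dot J,y)\le-\frac\delta2|\dot J|$. Since $|y|\le D:=\operatorname{diam}A+\delta$, almost everywhere on $[0,\tau]$ we have

$$\frac{d}{ds}|y|\le-\frac\mu{1+s}|y|+C(|N|+c(T)^2)-\frac\delta{2D}|\dot J|.$$

(On the set $y=0$, both the left side and $\dot J$ vanish almost everywhere.) Multiply by $(1+s)^\mu$ and integrate. With $c_1=2^{-\mu}\delta/(2D)$, we get for $s\le\tau$

$$|y(s)|+c_1\int_0^s|\dot J|\le(1+s)^{-\mu}|x(0)|+C\int_0^s|N|+Cc(T)^2.\tag{13}$$

*Step 3. Small $B$ keeps $N$ small.* Assume $B\le\eta$, where $\eta\in(0,1]$ is a small constant. Let $\tau\le1$ be maximal with $|N|\le\delta/2$ on $[0,\tau]$, and let a superscript $\tau$ denote a path stopped at $\tau$.

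By (13), $\int_0^\tau|\dot J|\le C$. Since $d$ is bounded, $[x^\tau]\le C+[N^\tau]$. Applying (11) to $\phi^\tau$ gives

$$[N^\tau]\le CB\,(1+[N^\tau]).$$

The left side is finite because $N$ is absolutely continuous. For small $\eta$ it follows that $[N^\tau]\le2CB<\delta/2$, which forces $\tau=1$. Thus on $\{B\le\eta\}$ inequality (13) holds throughout $[0,1]$, and

$$\sup|N|\le[N]\le CB,\qquad \sup|\phi|+[\phi]\le C.\tag{14}$$

These constants remain valid if $\eta$ is decreased.

*Step 4. Removing the fine scales.* We remain on $\{B\le\eta\}$. Fix $m<\infty$ and put $\hat Z=Z-Z^m$. Integration by parts gives

$$N(s)=\int_0^s\phi\,dZ^m+\phi(s)\hat Z(s)-\int_0^s\dot\phi\,\hat Z.$$

We have $|\dot\phi|\le C(1+|\dot Z|+|\dot J|)$ and $\sup|\hat Z|\le\eta$. Hence (11) and (14) yield

$$|N(s)|\le C\Big(B_m+|\hat Z(s)|+(1+W)\|\hat Z\|+\eta\int_0^1|\dot J|\Big).$$

Insert this in (13) at $s=1$, and use $|x(1)|\le|y(1)|+|N(1)|$ and $\hat Z(1)=0$. For small $\eta$, the term in $\dot J$ is absorbed by the left side of (13). We obtain

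$$|x(1)|\le2^{-\mu}|x(0)|+C\big(c(T)^2+B_m+(1+W)\|\hat Z\|\big).\tag{15}$$

*Step 5. Expectations.* Given $R\ge1$, let $m$ be the least integer with $3\cdot2^{-m/2}R\le\eta/2$. Then $R\le2^{m/2}\le CR$. If $W\le R$ and $B_m\le\eta/2$, then (9) shows that (15) applies. Otherwise we use $|x(1)|\le D$. In all cases,

$$|x(1)|\le2^{-\mu}|x(0)|+C\big(c(T)^2+B_m+2^{m/2}\|\hat Z\|+\mathbf 1_{\{W>R\}}\big).$$

Jensen's inequality and (iv) give $E\Phi(W)\le1$, so $P(W>R)\le1/\Phi(R)$. Write $e(t)=(E|X_t-\theta|^2)^{1/2}$. By (10), (v) and Minkowski's inequality,

$$e(2T)\le2^{-\mu}e(T)+CT^{H-1}\sum_{n=0}^m2^{n(1/2-H)}+C\,\Phi(R)^{-1/2}.$$

If $H>\frac12$, take $R=T$. The sum is then bounded, and $\Phi(R)^{-1/2}\le T^{-1}$. If $H\le\frac12$, take $R=2R_T$, so that $\Phi(R)^{-1/2}\le T^{H-1}R^{1-2H}$. The sum is at most $C(1+\log R_T)$ for $H=\frac12$ and at most $CR_T^{1-2H}$ for $H<\frac12$. In each case,

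$$e(2T)\le2^{-\mu}e(T)+C\,r(T)^{1/2}.\tag{16}$$

Since $t^{2-2H}r(t)$ is nondecreasing, the ratio $\tilde e=e/\sqrt r$ satisfies $\tilde e(2T)\le2^{1-H-\mu}\tilde e(T)+C$. It is at most $2D$ on $[1,2]$, and $\mu>1-H$. It is therefore bounded. ∎

**Proof of Theorem 2.** In this proof constants depend only on $a,\epsilon,H$. While $|X|<2$, equation (1) for problem (5) reads

$$\dot X_u=-\frac{2a}u\,(X_u+V_{1,u}+X_uV_{2,u}).\tag{17}$$

For each $t\ge2$ we shall construct a number $q$ with $c_2r(t)\le q\le1$, and a bounded pulse $\psi:\mathbb R\to\mathbb R^2$ that vanishes outside $[0,t)$ and has integral zero. They will have three properties:

(a) $q\,\Phi(\sup|\psi|)\le1$.

(b) $\displaystyle\frac qt\int_{\mathbb R}\Big|\int_v^{v+L}\psi\Big|^2dv\le L^{2H}$ for all $L>0$.

(c) If $t_0\in[t/2,3t/4]$ and $V_u=\psi(u-t_0)$ on $[1,t]$, then $|X_t|\ge c_3$.

Here $c_2,c_3>0$. In the situation of (c), equation (17) gives $X_{t_0}=0$.

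Assume the pulses are available, and let $(\psi_j,q_j)$ belong to $t_j$. Cut the real line into blocks by a stationary renewal process in which a block has type $j$, and length $2t_j$, with probability proportional to $\pi_j/t_j$. Blocks of type $j$ then occur with intensity $\pi_j/(2t_j)$. Put $V=0$ on the first half of each block. On the second half of a block of type $j$, independently of all else, place $\psi_j$, $-\psi_j$ or $0$ with probabilities $q_j/2$, $q_j/2$ and $1-q_j$.

The process $V$ is a function of the suspension flow over an independent, identically distributed sequence with integrable roof. It is therefore stationary and ergodic. It satisfies (iv) by (a), and it has mean zero by symmetry. Given the blocks, distinct pulses are orthogonal, so (b) gives

$$E\Big|\int_s^{s+L}V\Big|^2=\sum_j\frac{\pi_jq_j}{2t_j}\int_{\mathbb R}\Big|\int_v^{v+L}\psi_j\Big|^2dv\le L^{2H}.\tag{18}$$

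With probability $\pi_jq_j/16$, a block of type $j$ has its midpoint in $[t_j/2,3t_j/4]$ and carries $+\psi_j$. This block covers $[1,t_j]$. Property (c) then gives $EX_{t_j}^2\ge c_3^2\pi_jq_j/16$, as required.

It remains to construct the pulses. Because $\int\psi=0$, the inner integral in (b) vanishes unless $v$ or $v+L$ lies in $[0,t]$. The left side of (b) is consequently at most

$$2q\,\sup_v\Big|\int_v^{v+L}\psi\Big|^2.\tag{19}$$

Let $R_*$ be a large constant, determined in the second and third cases below.

*First case: $H>\frac12$, or $H\le\frac12$ and $R_t\le R_*$.* Take $q=\frac12t^{2H-2}$, and let $\psi=(-1,0)$ on $[0,t/2)$ and $\psi=(1,0)$ on $[t/2,t)$. The bounds on $q$ and property (a) are immediate. Expression (19) is at most $2q\min(L,t)^2\le L^{2H}$, which gives (b). Solving (17) gives $X_t=1-(t_0/t)^{2a}\ge1-(3/4)^{2a}$, which is (c).

*Second case: $H=\frac12$ and $R_t>R_*$.* Put

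$$\Gamma=3/a+2+\epsilon,\qquad \Lambda=\tfrac12\log R_t,\qquad q=\frac{\Lambda^2}{16\Gamma^2t}.$$

Let the second coordinate of $\psi$ be zero. Let the first be

$$-\frac{\Gamma t}{\Lambda\,(u-t/8)}\qquad\text{when }e^{-\Lambda}t/8\le|u-t/8|\le t/8,$$

and zero elsewhere. Take $R_*\ge64\Gamma^2$. Then $1\le\Lambda\le\frac14\log t$, so $c_2r(t)\le q\le1$. Moreover

$$\sup|\psi|=8\Gamma\sqrt{R_t}/\Lambda\le R_t/\Lambda.$$

Hence $q\Phi(\sup|\psi|)\le q\Lambda^{-2}\Phi(R_t)\le qt/\Lambda^2\le1$, which is (a).

The integral of $v^{-1}\sin v$ over any interval of the positive axis is at most $2$ in modulus. Thus $|\int e^{i\xi u}\psi(u)\,du|\le4\Gamma t/\Lambda$ for all $\xi$. By Plancherel's theorem, the left side of (b) is at most $(q/t)(4\Gamma t/\Lambda)^2L=L$.

For (c), consider the interval $[t_0+t/8,t]$. There $V_1\le0$, and $|V_1|$ has integral $\Gamma t$. Whenever $X<2$ in this interval, (1) and (2) give

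$$\dot X_u\ge\frac au\,(2|V_{1,u}|-4-\epsilon).$$

If $X<2$ throughout, then $X$ would increase by at least $2a\Gamma-a(4+\epsilon)\ge6$, which is impossible because $X\ge-3$. So $X\ge2$ at some point of the interval. If $X_t<2$, then after the last visit to $2$ equation (17) shows that $u^{2a}X_u$ is nondecreasing and $X$ stays positive. In either event $X_t\ge2^{1-2a}$.

*Third case: $H<\frac12$ and $R_t>R_*$.* Let $\sigma\in(0,1]$ be a small constant, and let $\lambda$ be the largest multiple of $2\pi$ with $\sigma\lambda\le R_t^2$. Put $\rho=\sqrt{\sigma\lambda}$ and $\omega=\lambda/t$. For $R_*\ge3$ we have $R_t/2\le\rho\le R_t$. Take

$$\psi(u)=\rho\,(\cos\omega u,\ \sin\omega u)\quad(0\le u<t),\qquad q=\tfrac18\,t^{2H-2}\rho^{2-4H}.$$

The definition of $R_t$ gives (a) and $c_2r(t)\le q\le1$. Expression (19) is at most

$$2q\rho^2\min(L,2/\omega)^2\le8q\rho^2(t/\rho^2)^{2-2H}L^{2H}=L^{2H},$$

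which proves (b).

For (c), write $\alpha=\omega(u-t_0)$. The solution of (17) on $[t_0,t]$ is

$$X_v=-2a\rho\,v^{-2a}e^{-G(v)}\int_{t_0}^vu^{2a-1}e^{G(u)}\cos\alpha\,du,\qquad G(v)=2a\rho\int_{t_0}^v\frac{\sin\alpha}u\,du.\tag{20}$$

In the following estimates the implied constants depend only on $a$. For each power $n$ that occurs, and for $l=1,2$, integration by parts gives $\int_{t_0}^vu^n\cos(l\alpha)\,du=O(t^{n+1}/\lambda)$. Integrating by parts in $G$, we find

$$G(u)=\frac{2a\rho}\omega\Big(\frac1{t_0}-\frac{\cos\alpha}u\Big)+O(\rho/\lambda^2).$$

Since $\rho\le\sqrt\lambda$, we have $G=O(\lambda^{-1/2})$ and

$$e^{G(u)}=1+\frac{2a\rho}{\omega t_0}-\frac{2a\rho\cos\alpha}{\omega u}+O(1/\lambda).$$

In (20), the two constant terms and the remainder contribute $O(\rho/\lambda)$. In the remaining term use $\cos^2\alpha=\frac12(1+\cos2\alpha)$ and $\rho^2/\omega=\sigma t$. The result is

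$$X_v=2a^2\sigma\,t\,v^{-2a}\int_{t_0}^vu^{2a-2}\,du+O(\lambda^{-1/2}).$$

The main term lies between $0$ and $C\sigma$. At $v=t$ it is at least $c_4\sigma$ with $c_4>0$, because $t-t_0\ge t/4$. Choose $\sigma$ with $C\sigma\le1$. Since $\lambda\ge R_*^2/4$, we can then choose $R_*$ so that the remainder is at most $c_4\sigma/2$ in modulus. The solution stays in $(-2,2)$, so it coincides with the procedure, and $X_t\ge c_4\sigma/2$. ∎

**Proof of Theorem 3.** We use the notation of the proof of Theorem 1, and allow constants to depend on the bound in (6). On $\{B\le\eta\}$, inequalities (12)–(14) give

$$\sup|x|+[x]\le C\big(|x(0)|+B+c(T)^2\big).$$

Put $\phi_0(s)=-af(0,\theta)/(1+s)$. Since $f$ is Lipschitz and $c(\cdot)$ is decreasing,

$$\sup|\phi-\phi_0|+[\phi-\phi_0]\le C\big(|x(0)|+B+c(T)\big).$$

Apply (11) to $\phi-\phi_0$, and integrate $\int\phi_0\,dZ$ by parts. This gives

$$|N(s)|\le C(|Z(s)|+\|Z\|)+CB\big(|x(0)|+B+c(T)\big).$$

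Hence, by (13),

$$|x(1)|\le(2^{-\mu}+C\eta)|x(0)|+C\big(|Z(1)|+\|Z\|+c(T)^2+\min(1,B^2)\big).$$

Fix $\eta$ so that the first coefficient is less than $2^{-1/2}$. After enlarging the last constant, the inequality also holds on $\{B>\eta\}$. In view of (8) and the argument following (16), it suffices to prove

$$E\min(1,B^4)\le C/T.\tag{21}$$

Use (9) with $m=\lfloor\log_2T\rfloor$. For its second term, $E\min(1,2^{-2m}W^4)\le2^{-m}EW^2\le2/T$. For its first term,

$$B_m^2\le\frac{(m+1)^2}{T}\,\zeta,\qquad\text{where }\ \zeta=\frac1{m+1}\sum_{n=0}^mTz_n^2.$$

The variable $\zeta$ is a convex combination of variables $L^{-1}|\int_s^{s+L}V|^2$ with $L\ge1$. Since $\Psi_2$ is convex, (6) gives $E\Psi_2(\zeta)\le C$. If $\zeta\le\sqrt T$, then $B_m^4\le(m+1)^4T^{-3/2}\zeta\le C\zeta/T$. If $\zeta>\sqrt T$, then $m+1\le C\log(e+\zeta)$, so $B_m^2\le C\Psi_2(\zeta)/T$. This proves (21).

For the last assertion, apply Theorem 2 with parameters satisfying (v) and with

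$$\Phi(R)=R^2,\qquad t_j=\exp(2^j),\qquad \pi_j\propto2^{-j\nu'}\quad(j\ge1),\qquad \nu<\nu'<2.$$

Then $t_jEX_{t_j}^2\ge\frac14c_0\pi_j\log^2t_j\to\infty$. Each pulse has integral zero, so at most two blocks contribute to $\int_s^{s+L}V$. A block of type $j$ contributes an amount $\xi$ with $|\xi|\le t_jR_{t_j}\le t_j^2$. For $L\ge1$ it follows that $\Psi_\nu(4|\xi|^2/L)\le C(\log t_j)^\nu|\xi|^2/L$. Summing over blocks as in (18), we obtain

$$E\,\Psi_\nu\Big(L^{-1}\Big|\int_s^{s+L}V\Big|^2\Big)\le C\sum_j\pi_j(\log t_j)^\nu<\infty.$$

Thus (6) holds with $\Psi_\nu$ in place of $\Psi_2$, while the error is not $O(1/t)$. ∎

**Proof of Theorem 4.** Put $x_t=X_t-\theta$ and $\chi(u)=u^{\beta-1}f(c(u),X_u)$, with $\beta\ge2$. Define

$$n_t=\beta t^{-\beta}\int_1^t\chi(u)V_u\,du,\qquad w_t=\bar U_t-n_t-2\nabla M(X_t).$$

Clipping ensures that $|\dot X_u|\le C/u$. Hence $|\dot\chi(u)|\le Cu^{\beta-2}$ with a nonrandom constant. Since

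$$\int_1^t\chi V=\chi(1)\int_1^tV+\int_1^t\dot\chi(u)\Big(\int_u^tV\Big)du,$$

condition (iii) and Minkowski's inequality give

$$(E|n_t|^2)^{1/2}\le Ct^{H-1}.\tag{22}$$

Let $K_1$ be a Lipschitz constant of $\nabla M$. Clipping is nonexpansive and fixes $2\nabla M(X)$, so $|\operatorname{sat}\bar U-2\nabla M(X)|\le|w|+|n|$. The hard stop satisfies $(x,\kappa)\le0$ and does not increase the speed. From (3), (7) and (ii), almost everywhere,

$$t\frac d{dt}|x|\le-2aK_0|x|+a(|w|+|n|),$$

$$t\frac d{dt}|w|\le-\beta|w|+2aK_1\big(2K_1|x|+|w|+|n|\big)+Cc(t)^2.$$

Choose $\sigma>0$ so that $\mu'=2aK_0-4\sigma aK_1^2>1-H$, and let $\beta\ge\max(2,\ \mu'+2aK_1+a/\sigma)$. Then $\ell=|x|+\sigma|w|$ satisfies $t\dot\ell\le-\mu'\ell+C(|n|+c(t)^2)$. By (22) and (v),

$$(E\ell_t^2)^{1/2}\le Ct^{-\mu'}\Big(1+\int_1^tu^{\mu'+H-2}\,du\Big)\le Ct^{H-1}.$$

This proves the upper bound.

For optimality, compare two problems on $[-3,3]$. The first is noiseless, with $Y_u(x)=\frac12x^2-x$ and $\theta=1$. The second is (5), with $\theta=0$ and with $V$ built from the rectangular pulse of the first case above, at the single scale $t_1=4t$. That pulse satisfies (a) and (b) for every $H$ and $\Phi$, and $|V|\le1$.

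With probability at least $(4t)^{2H-2}/32$, a pulse $+\psi$ begins in $[-t,0]$. The two problems then give identical observations on $[1,t]$. Every estimate satisfies $\hat\theta^2+(\hat\theta-1)^2\ge\frac12$, so in one of the two problems its mean square error is at least $(4t)^{2H-2}/128$. ∎

## 4. An application of the theorems

Consider the filter design problem of [17]. A signal $S_t$ is to be estimated by a linear combination $(x,F_t)$ of $k$ observed processes, and

$$Y_t(x)=w\big(S_t-(x,F_t)\big)$$

measures the error. Assume the following.

(a) The weight $w$ is a polynomial of degree $d$ with $w''\ge w_0>0$.

(b) The process $(S_t,F_t)$ is measurable and strictly stationary, with finite moments of order $2d$. The matrix $EF_tF_t^{\mathsf T}$ has least eigenvalue $\lambda_0>0$.

(c) Each centered monomial of degree at most $d$ in $(S_t,F_t)$ has a bounded spectral density.

(d) The minimizer of $M$ lies in $A$, at distance at least $2\delta$ from its faces.

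Take for $V_t$ a suitable multiple of the vector of centered monomials. Then $M$ and $g$ are polynomials, and the Hessian of $M$ is at least $w_0\lambda_0$ times the identity. Conditions (i)–(iv) hold with $K_0=w_0\lambda_0$, $H=\frac12$ and $\Phi(R)=R^2$. For parameters satisfying (v), Theorem 1 bounds the mean square error of Sakrison's procedure by $O(t^{-1}\log^2t)$. For large $\beta$, Theorem 4 bounds that of the smoothed procedure by $O(t^{-1})$.

Suppose now, in place of (c), that $(S_t,F_t)$ is Gaussian and its centered components have bounded spectral densities. By Plancherel's theorem, all their covariance and cross-covariance functions are square integrable. Each centered monomial is a finite linear combination of Wick products [7]. Those of order one have bounded spectral densities. The covariance of a Wick product of higher order is a sum of products of at least two covariance functions, and so is integrable. Hence (c) holds.

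Moreover, on the sum of the Gaussian chaoses of order at most $d$, the $L^4$ norm is bounded by a constant depending only on $d$ times the $L^2$ norm [7, Chapter 5]. Applied to $\int_s^{s+L}V$, this gives (6). By Theorem 3, the original procedure attains the rate $1/t$. This covers band-limited Gaussian signals with bounded spectral densities, which the hypotheses of [17] exclude both as unbounded and as perfectly predictable.
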